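# Monotone Upper Bounds for Bounded RTDP: a proof without iteration or limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance guarantees of Bounded RTDP rest on a monotone upper bound on the optimal value function. McMahan, Likhachev and Gordon showed how to assemble such a bound from a vector of costs and a vector of goal probabilities. Their proof checks a one-step inequality and leaves the rest to the convergence theory of dynamic programming. We give a complete proof that examines only a single backup. It scales the optimal value function down until it touches the proposed bound, and looks at a state where the two meet. The proof allows zero costs and uses fewer hypotheses than the original.

## 1. Introduction

This paper concerns upper bounds on the optimal value function $v^\star$ of a stochastic shortest path problem. Such bounds are needed to start Bounded RTDP (McMahan et al., 2005) and interval iteration (Baier et al., 2017). The main theorem of McMahan et al. is their Theorem 3, the only one proved in their paper. It says that a certain function $v_u=w+(1-p_g)\lambda$ is a monotone upper bound. This is two claims: a Bellman backup does not increase $v_u$, and $v_u\ge v^\star$. They prove the first by algebra. For the second they rely on their Theorem 1, for whose proof they refer to (Bertsekas & Tsitsiklis, 1996).

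The proofs we know of the second claim all pass from one step to infinitely many. One can back up $v_u$ repeatedly and invoke convergence of value iteration (Bertsekas & Tsitsiklis, 1996) or of policy evaluation (Hansen, 2011, Theorem 2). One can use fixed point induction, after identifying the value as a least fixed point (Chatterjee et al., 2025). The most elementary route sums the one-step inequality over $n$ steps, discards a non-negative remainder, and lets $n$ grow. This is classical for non-negative costs (Strauch, 1966; Bertsekas, 2012, Ch. 4), and is known in program analysis as the expected potential method (Ngo et al., 2018).

We replace this passage with one chain of three inequalities, at a state where $v_u/v^\star$ is smallest. The device of scaling one function until it touches another is borrowed from uniqueness proofs for concave operators (Krasnosel'skii, 1964). We have not seen it applied to this theorem. Quatmann and Katoen (2018) also obtain bounds from an extremal state, in their case a state of largest value. Our check of the first claim is the calculation of McMahan et al., condensed to one line.

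## 2. Basic Facts

Let $S$ and $A$ be finite sets of states and actions. Taking action $a$ in state $x$ costs $c(x,a)\ge0$ and leads to $y$ with probability $P^a_{xy}$. At the goal $\mathsf g$, every action is free and returns to $\mathsf g$. For $v\in\mathbb R^S$, write

$$Q_v(x,a)=c(x,a)+\sum_y P^a_{xy}v(y).$$

We call $v$ a *monotone upper bound* if $v\ge v^\star$ and $v(x)\ge\min_aQ_v(x,a)$ for every $x$.

A stationary policy is *proper* if it reaches $\mathsf g$ almost surely from every state. As in (McMahan et al., 2005), some policy is proper, and each improper policy has infinite expected cost from some state. The optimal value $v^\star(x)$ is the infimum over policies of the expected total cost from $x$. It is non-negative, and it is finite because a proper policy exists. We use two immediate consequences of optimality.¹

**(A)** *For all $x$ and $a$, $v^\star(x)\le Q_{v^\star}(x,a)$.* The agent can take $a$ and then continue from each outcome $y$ at a cost arbitrarily close to $v^\star(y)$.

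**(B)** *If some stationary policy started at $z$ never pays a positive cost, then $v^\star(z)=0$.*

¹ Both facts also hold if $v^\star$ is read as the optimum over proper policies only. Fact (A) is half of the Bellman equations with which McMahan et al. introduce $v^\star$. For (B), follow the given policy on the set $Z$ of states it can reach from $z$, and follow a proper policy elsewhere. This hybrid agrees with the proper policy until it enters $Z$, and pays nothing afterwards. Its cost is finite from every state, so it is proper, and its cost from $z$ is zero.

## 3. Monotone Bounds from a Single Backup

For McMahan et al., $w$ and $p_g$ come from running a policy until a stopping rule applies: $w$ is a finite upper bound on the expected cost, and $p_g$ is a positive lower bound on the probability of stopping at the goal. We keep only the consequences $w\ge0$ and $p_g\le1$, so the statement below contains their Theorem 3. Put

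$$N(x,a)=Q_w(x,a)-w(x),\qquad D(x,a)=\sum_yP^a_{xy}\,p_g(y)-p_g(x).$$

**Theorem 1** *Let $w,p_g\in\mathbb R^S$ satisfy $w\ge0$ and $p_g\le1$, and set*

$$\lambda(x,a)=\begin{cases}N(x,a)/D(x,a)&\text{if (I) } D(x,a)>0,\\ 0&\text{if (II) } D(x,a)=0\text{ and }N(x,a)\le0,\\ \infty&\text{otherwise.}\end{cases}$$

*Assume each state has an action satisfying (I) or (II), so that $\lambda_0=\max_x\min_a\lambda(x,a)$ is finite. Then for every real $\lambda\ge\lambda_0$, the function $v_u=w+(1-p_g)\lambda$ is a finite monotone upper bound on $v^\star$.*

**Proof:** At the goal $N=D=0$, so $\lambda\ge0$ and $0\le v_u<\infty$. Let $\mu(x)$ be an action minimizing $\lambda(x,\cdot)$. For $a=\mu(x)$, either $D>0$ and $N/D\le\lambda$, or $D=0$ and $N\le0$. Hence

$$Q_{v_u}(x,a)-v_u(x)=N(x,a)-\lambda D(x,a)\le0, \tag{1}$$

which is monotonicity.

Now suppose $v_u<v^\star$ at some state. Among the states with $v^\star>0$, let $z$ minimize $v_u/v^\star$, and let $\theta\in[0,1)$ be the minimum. Then $v_u\ge\theta v^\star$ on all of $S$, since $v_u\ge0$. Call a state *tight* if equality holds there. At a tight state $x$, with $a=\mu(x)$, inequality (1) and fact (A) give

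$$v_u(x)\;\ge\;c(x,a)+\sum_yP^a_{xy}\,v_u(y)\;\ge\;\theta c(x,a)+\sum_yP^a_{xy}\,\theta v^\star(y)\;\ge\;\theta v^\star(x). \tag{2}$$

The two ends are equal, so the middle inequality is an equality term by term. Thus $c(x,a)=0$, and every $y$ with $P^a_{xy}>0$ is tight. Started at the tight state $z$, the policy $\mu$ therefore never pays anything. By (B), $v^\star(z)=0$, contrary to the choice of $z$. □

The same notation shows quickly that the theorem applies to DS-MPI, the sweep that McMahan et al. use to compute $w$ and $p_g$. The sweep lists the states as $x_0=\mathsf g,x_1,x_2,\dots$, and gives each $x_k$ with $k\ge1$ an action $a_k$ that can lead to an earlier state. Write $P_{ki}$ for $P^{a_k}_{x_kx_i}$. Starting from $w(\mathsf g)=0$ and $p_g(\mathsf g)=1$, it sets

$$w(x_k)=c(x_k,a_k)+\sum_{i<k}P_{ki}\,w(x_i),\qquad p_g(x_k)=\sum_{i<k}P_{ki}\,p_g(x_i).$$

By induction $w\ge0$ and $0<p_g\le1$. The quantities $N$ and $D$ are the terms that the sweep leaves out:

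$$N(x_k,a_k)=\sum_{i\ge k}P_{ki}\,w(x_i),\qquad D(x_k,a_k)=\sum_{i\ge k}P_{ki}\,p_g(x_i).$$

So (I) holds if $P_{ki}>0$ for some $i\ge k$, and (II) holds otherwise.

## 4. Assumptions and Scope

The opening check that $v_u\ge0$ is needed, because monotonicity alone does not give an upper bound. The function $v^\star-1$ has zero Bellman error at every state. Theorem 1 of (McMahan et al., 2005) must therefore be read with a normalization at the goal.

Fact (B) serves only to handle free actions. If all costs outside the goal are positive, then (2) at the single state $z$ is already a contradiction. In general, the Bellman equations alone would not suffice. Consider one non-goal state $x$ with two actions: a free self-loop, and an action of cost 1 that reaches $\mathsf g$ with probability $1/2$ and otherwise stays at $x$. Take $w(x)=1$, $p_g(x)=1/2$, $w(\mathsf g)=0$ and $p_g(\mathsf g)=1$. The self-loop satisfies (II), so we may choose $\lambda=0$ and get $v_u(x)=1$. Yet $v(x)=2$, $v(\mathsf g)=0$ solves the Bellman equations and is the value of the only proper policy. The assumption on improper policies excludes this example, and (B) is all that we need from that assumption.

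The theorem was never a difficult one, and the saving over the best earlier argument is modest. Once $v_u\ge0$ is known, the potential method also takes only a few lines, and it bounds the cost of the greedy policy as well. It does, however, require the distribution of the process after $n$ steps, a telescoping sum or induction, and a limit. Our proof uses none of these. Apart from the fact that a free trajectory has cost zero, it involves only one row of the transition matrix at a time.

## 5. Conclusions

We have proved the monotone bound theorem of McMahan, Likhachev and Gordon from two displayed lines. Line (1) shows that a backup does not increase $v_u$. Line (2) shows that if $v_u$ fell below $v^\star$, some state of positive optimal cost would have a free policy. The proof needs no convergence theorem and no interpretation of $w$ and $p_g$ through a policy and stopping rule.
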